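# The signal threshold and the critical budget of column selection in higher-order inverse regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin and Luo extended the higher-order inverse regression methods to high dimensions by selecting a few columns of the candidate matrix that span the central subspace. They asked whether a weaker signal would suffice, and how column selection compares with variable selection. We answer both questions for a sub-Gaussian predictor with an unknown covariance matrix, under moment and eigenvalue bounds, when the structural dimension $d$ and the number of slices $H$ are fixed. With $n$ observations and $s>d$ active variables among $p$, the minimax threshold for their measure of signal strength $\gamma$ is

$$\gamma^4\asymp\frac{\log p}{n}\,\min\Big\{1,\frac{s\log(ep/s)}{n}\Big\}.$$

This holds for the sliced average variance estimation (SAVE), directional regression, and their ensembles with the first- and third-moment methods, given a large enough fixed number of columns. Columns can therefore be selected at signal levels where neither the central subspace nor the active set can be recovered. For SAVE with $d\ge2$, $s\le p^{1/2-\nu}$ and $s\log(ep)\le n$, we also find the exact number of columns needed. The threshold for $\gamma^2$ is $s^{1/2}\log(p)/n$ with $dH-\max(d,H)$ columns, and it jumps to $s\log(p)/n$ for every smaller number that is at least $d$. The optimal procedure searches over sparse supports. A polynomial-time version is nearly optimal among polynomial-time procedures under the usual hardness conjecture for sparse principal component analysis.

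## 1. Introduction

Sufficient dimension reduction (SDR) looks for a matrix $\beta_0\in\mathbb R^{p\times d}$ such that the response $Y$ and the $p$-dimensional predictor $X$ satisfy

$$Y\perp\!\!\!\perp X\mid\beta_0^\top X. \tag{1}$$

The smallest column space with this property is the central subspace $\mathcal S_{Y|X}$ [6], and we let $\beta_0$ be an orthonormal basis of it. In sparse SDR, the nonzero rows of $\beta_0$ are indexed by an active set $A$ with at most $s$ elements.

Let $Y$ take values in $\{1,\dots,H\}$, after slicing if necessary, and let $X$ have mean zero and covariance matrix $\Sigma$. Write $\mu_h$ and $\Sigma_h$ for the mean and covariance matrix of $X$ given $Y=h$. Inverse regression recovers $\mathcal S_{Y|X}$ as the column space $\mathcal S(\mathrm M)$ of a candidate matrix $\mathrm M=\Sigma^{-1}\Lambda$. The matrix $\Lambda$ is assembled from the four families of blocks

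$$\mu_h,\qquad \Sigma-\Sigma_h,\qquad \Sigma-\Sigma_h+\mu_h\mu_h^\top,\qquad E\{(X-\mu_h)^{\otimes3}\mid Y=h\},\qquad h=1,\dots,H, \tag{2}$$

where the last block is unfolded into a $p\times p^2$ matrix. These belong, respectively, to the sliced inverse regression [SIR; 14], the sliced average variance estimation [SAVE; 7], directional regression [13] in the form used in [11], and the centred third moment method [20].

Except for SIR, the candidate matrices have at least $pH$ columns, although their rank is only $d$. Jin and Luo [11] exploited this by selecting a small index set $\mathrm R$ with

$$\mathcal S(\mathrm M_{\mathrm R})=\mathcal S_{Y|X}, \tag{3}$$

and then estimating the submatrix $\mathrm M_{\mathrm R}$. Their guarantee for (3) assumes that every unit vector in $\mathcal S_{Y|X}$ has an inner product of size at least $\gamma$ with some column of $\mathrm M$. They left open whether other procedures could work with a smaller $\gamma$ [11, Section 9]. They also suggested, without proof, that selecting columns is easier than selecting the active variables [11, Section 4.2].

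In this paper, we determine how small $\gamma$ can be in the minimax sense. The answer depends on the number $D$ of columns that may be selected, which we call the budget. Table 1 gives the results for SAVE in the sparse regime.

**Table 1.** Orders of $\gamma^2$ for SAVE under Conditions (C1)–(C3) below, when $2\le d<s\le p^{1/2-\nu}$ for a fixed $\nu>0$, $s\log(ep)\le n$, and $D$ is fixed. Here $D^*=dH-\max(d,H)$.

| Task | Order of $\gamma^2$ | Status |
|---|---|---|
| Column selection as analyzed in [11] | polynomially above $s\{\log(p)/n\}^{1/2}$ | sufficient |
| Column selection with $d\le D<D^*$ | $s\log(p)/n$ | necessary and sufficient |
| Column selection with $D\ge D^*$ | $s^{1/2}\log(p)/n$ | necessary and sufficient |
| Estimating $\mathcal S_{Y|X}$ or selecting $A$ | $s\log(p)/n$ | necessary |

Two features stand out. First, the threshold for column selection grows with the square root of the sparsity, which confirms the suggestion in [11]. Second, this threshold generally requires redundancy. Although $d$ columns always suffice in the population, lowering the budget from $D^*$ to $D^*-1\ge d$ multiplies the required sample size by the order of $s^{1/2}$.

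The paper proceeds as follows. Section 2 reviews earlier work. Section 3 gives the lower bound for all sparsity levels, and Section 4 gives a procedure that attains it. Section 5 identifies the critical budget, and Section 6 treats computation. Open questions close the main text, and all proofs are in the Appendix. Throughout, $d$ and $H\ge2$ are fixed and known, $d<s\le p$, and $\log(ep)\le n$.

## 2. A review of column selection and related results

Let $\mathcal I_{\mathrm M}$ index the columns $\mathrm M_i$ of $\mathrm M$. For $\mathrm F\subseteq\mathcal I_{\mathrm M}$, define the signal strength

$$\sigma(\mathrm F)=\min_{\beta\in\mathcal S_{Y|X},\,\|\beta\|=1}\ \max_{i\in\mathrm F}|\beta^\top\mathrm M_i|. \tag{4}$$

When $\mathrm M$ spans $\mathcal S_{Y|X}$, (3) is equivalent to $\sigma(\mathrm R)>0$.

The procedure in [11] fits a lasso to every column and then selects columns by successive projections. For fixed $H$, Theorem 3 there assumes $s^2\log(p)/n=O(n^{-2\zeta})$ and Condition (S2), which reads $\sigma(\mathcal I_{\mathrm M})\gtrsim n^{-\xi}$ for some $\xi<\zeta/\min(d,2)$. The squared signal must thus be polynomially larger than $s^2\log(p)/n$ if $d=1$, and than $s\{\log(p)/n\}^{1/2}$ if $d\ge2$. We know of no better guarantee for this problem, and of no lower bound.

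Existing minimax theory for sparse SDR concerns the estimation of $\mathcal S_{Y|X}$, mainly through SIR [15, 10]. A sparse SAVE estimator was studied in [16] under structural conditions on the covariance matrices. Column subset selection has a large literature whose aim is to approximate a matrix or a random vector [9, 18, 17]. The present problem differs because, at the signal levels of interest, the column space cannot be estimated consistently.

We use several known ideas. Our procedures rely on Gaussian elimination with complete pivoting, also called cross approximation [1], whose entrywise error bound is due to Cortinovis, Kressner and Massei [8]. The lower bounds use the second moment method with sparse priors, as in sparse principal component analysis [2, 5]. The benefit of one large coordinate is familiar from diagonal thresholding [12] and sparse phase retrieval [19]. The contributions here are the threshold, the critical budget, and the constructions that establish them.

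## 3. The limit of column selection

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\tau_k(\cdot)$ for the $k$th largest singular value, and $e_j$ for the $j$th coordinate vector. Let $|x|_\Sigma=(x^\top\Sigma x)^{1/2}$ and $\pi_h=P(Y=h)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $H$ and the constant $K$ below.

The matrix $\Lambda$ may be any ensemble of the families in (2) that includes the second or the third family. Each column is labelled by a family, a slice, and zero, one or two variables of $X$. We say that the column *involves* these variables.

Fix $K\ge\max(H,6)$, and let $\mathcal P(s,\gamma)$ be the class of distributions of $(X,Y)$ that satisfy:

(C1) $\pi_h\ge1/K$ for all $h$, and $E\exp\{(x^\top X)^2/(K|x|_\Sigma^2)\}\le2$ for all $x\ne0$.

(C2) $\tau_{\min}(\Sigma)\ge1/K$, $\max_j\Sigma_{jj}\le K$, and $\|\beta_0^\top\Sigma\beta_0\|\le K$.

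(C3) $\mathcal S(\mathrm M)=\mathcal S_{Y|X}$ has dimension $d$, $\beta_0$ has at most $s$ nonzero rows, and $\sigma(\mathcal I_{\mathrm M})\ge\gamma$.

Condition (C1) is stronger than the coordinatewise sub-Gaussian condition in [11]. Condition (C2) imposes no sparsity on $\Sigma$ or its inverse, and it allows $\|\Sigma\|$ to diverge.

A *selector with budget $D$* is a possibly randomized function of $n$ independent observations that returns $\mathrm R\subseteq\mathcal I_{\mathrm M}$ with at most $D$ elements. It *succeeds* if (3) holds. For $1\le m\le p$, define

$$\epsilon_m=\{m\log(ep/m)/n\}^{1/2},\qquad \epsilon=\epsilon_1,\qquad \delta_m=\min(1,\epsilon_m).$$

Thus $\epsilon$ is the noise level for individual entries of $\Lambda$, and $\epsilon_s$ is the noise level for sparse directions. We always have $\epsilon\le\delta_m$.

**Theorem 1** *Fix $D$ and $\alpha\in(0,1)$. There are $c>0$ and $p_0$, depending only on $(d,H,D,\alpha)$, with the following property. If $p\ge p_0$ and*

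$$\gamma^2\le c\,\epsilon\,\delta_s,$$

*then, for every selector with budget $D$, there is a distribution in $\mathcal P(s,\gamma)$ with $X\sim N(0,I_p)$ under which the selector succeeds with probability at most $\alpha$.*

Since the predictor is standard normal, the bound also applies under weaker tail conditions and to selectors that know $\Sigma$.

To see why the two noise levels are multiplied, let $d=1$ and let a block of SAVE be $tuu^\top$. Suppose the unit vector $u$ has one coordinate equal to $\rho$, at an unknown location, and spreads its remaining mass over about $s$ coordinates. The large coordinate stays hidden if $t\rho^2\lesssim\epsilon$, and the direction as a whole stays hidden if $t\lesssim\delta_s$. Both constraints can be tight at once. The strongest column then has squared norm $t^2\rho^2\asymp\epsilon\delta_s$.

For comparison, a standard argument shows that estimation and variable selection need the larger signal $\gamma^2\gtrsim\delta_s^2$.

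**Proposition 1** *There are $c,C>0$ such that the following holds for all large $p$ and $\gamma^2\le c\,\delta_s^2$. For any matrix estimator $\widehat\Pi$ and any estimator $\widehat A$ of the active set, there is a distribution in $\mathcal P(s,\gamma)$ under which*

$$P\big(\|\widehat\Pi-\beta_0\beta_0^\top\|\le1/4\ \text{ or }\ \widehat A=A\big)\le Cp^{-c}.$$

*Under this distribution, $X\sim N(0,I_p)$ and every nonzero row of $\beta_0$ has norm at least $(2s)^{-1/2}$.*

## 4. Attaining the limit by pivoting

### 4.1. Basic results for $d$ columns

Let $\widehat F(x,y)$ be a matrix, or more generally a continuous function on a product of compact sets. Complete pivoting starts from $F_0=\widehat F$. At step $k$, it chooses $(x_k,y_k)$ to maximize $|F_{k-1}|$ and sets

$$F_k(x,y)=F_{k-1}(x,y)-F_{k-1}(x,y_k)F_{k-1}(x_k,y)/F_{k-1}(x_k,y_k). \tag{5}$$

It stops early if $F_{k-1}$ vanishes. We call the $x_k$ pivot rows and the $y_k$ pivot columns.

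Because $\mathrm M$ and $\Lambda$ have the same linear relations among their columns, we can pivot on an estimator of $\Lambda$ without fitting any regression.

**Proposition 2** *Assume only that (C3) holds and $\Sigma$ is invertible. Let $\mathrm R$ consist of the pivot columns from $d$ steps applied to an arbitrary estimator $\widehat\Lambda$. For a constant $C_d$ that depends only on $d$,*

$$2^d\sigma(\mathrm R)\ge\sigma(\mathcal I_{\mathrm M})-C_d\,s^{1/2}\|\widehat\Lambda-\Lambda\|_\infty/\tau_{\min}(\Sigma).$$

By Lemma 3 in Appendix A, $d$ columns therefore suffice on $\mathcal P(s,\gamma)$ when $\gamma^2\ge Cs\epsilon^2$. The proposition also applies in the setting of [11], where $H$ may diverge. Under their Condition (A7), with $\tau_{\min}(\Sigma)$ bounded below, it gives consistency whenever $\gamma^2\gg Hs\log(p)/n$.

### 4.2. The pivoted variable selection procedure

To go further, we use the symmetry of the blocks. A *section* is either a second-order block of $\Lambda$ or a $p\times p$ matrix obtained by fixing the last index of a third-order block. Denote the sections by $G_\ell$. They are symmetric, and every column of $\Lambda$ other than the $\mu_h$ is a column of a section.

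Each section is a polynomial in the $1/\pi_h$ and the raw moments $E\{X^{\otimes k}1(Y=h)\}$, $k\le3$. Its *level-$m$ estimator* $\widehat G_\ell$ substitutes sample moments, except that in $E\{XX^\top X_j1(Y=h)\}$ the factor $X_j$ is clipped to $[-1/\epsilon_m,1/\epsilon_m]$. Let $\widehat\Sigma$ be the sample mean of $XX^\top$, and let

$$\mathcal V_m=\{v\in\mathbb R^p: v\text{ has at most }m\text{ nonzero entries},\ v^\top(\widehat\Sigma+I_p)v\le1\}.$$

The constant $c_0$ in the next algorithm is the one in Lemma 3.

**Algorithm 1** Pivoted variable selection with working sparsity $m$

1. If $\epsilon_m>c_0$, let $V=0\in\mathbb R^{p\times d}$. Otherwise, compute $\mathcal V_m$ and the level-$m$ estimators from the first half of the sample. Apply $d$ pivoting steps to $\widehat F(v,(\ell,w))=v^\top\widehat G_\ell w$ over $v,w\in\mathcal V_m$. Let the columns of $V$ be the pivot rows, padded with zeros if needed.
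2. Compute the level-one estimators from the second half. Form $\widehat\Xi$ by appending the columns of every $\widehat G_\ell V$ to $\widehat\Lambda$.
3. Apply $d$ pivoting steps to $\widehat\Xi$, and let $J\subset\{1,\dots,p\}$ be the set of pivot rows.
4. Return the set $\mathrm R$ of all columns that involve no variable outside $J$.

The budget is $dH$ for SAVE, and at most $(d+1)^2H$ for any ensemble.

**Theorem 2** *There are $c,C_0>0$ such that the following holds. If $s\le m\le p$ and*

$$\gamma^2\ge C_0\,\epsilon\min(\delta_m,\ s\epsilon), \tag{6}$$

*then, under every distribution in $\mathcal P(s,\gamma)$, the output of Algorithm 1 satisfies $\sigma(\mathrm R)\ge c\,\sigma(\mathcal I_{\mathrm M})$ with probability at least $1-2/p$.*

The selected columns thus span $\mathcal S_{Y|X}$ and keep a constant fraction of the signal. With $m=s$, Theorems 1 and 2 show that the minimax threshold is

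$$\gamma^2\asymp\epsilon\,\delta_s. \tag{7}$$

Together with Proposition 1, this separates column selection from estimation and variable selection whenever $s\to\infty$ and $\log p=o(n)$.

Step 3 selects rows, yet Step 4 returns columns. The reason is that Step 3 expresses every row through the rows in $J$, up to entrywise errors of order $\epsilon$. By symmetry, the same relations hold approximately among the columns. The signal condition converts the entrywise errors into Euclidean errors of order $\epsilon/\gamma$. The vectors in $V$ capture the strong part of every section, which reduces these errors to order $\epsilon+\epsilon\delta_m/\gamma$. For $m=s$, this is small relative to $\gamma$ precisely above (7).

The same proof covers the version that always sets $V=0$, with $\delta_m$ replaced by one. Hence $d$ pivoting steps on $\widehat\Lambda$ succeed when $\gamma\ge C\{\log(ep)/n\}^{1/4}$, with no sparsity assumption at all.

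## 5. The critical number of columns

Algorithm 1 keeps all the slices of each selected variable. Since [11, Section 5] proposes discarding surplus columns after selection, it is natural to ask how many can be discarded. For SAVE the answer is exact. Let

$$D^*=\max\{1,\ dH-\max(d,H)\}.$$

**Theorem 3** *Let $\mathrm M$ be the candidate matrix of SAVE.*

*(i) If $\gamma^2\ge C\epsilon\delta_s$, there is a selector with budget $D^*$, depending on $s$ and $\gamma$, that achieves $\sigma(\mathrm R)\ge c\gamma$ with probability at least $1-2/p$ under every distribution in $\mathcal P(s,\gamma)$.*

*(ii) Let $d\ge2$ and $\nu>0$. There are $c>0$ and $p_0$, depending only on $(d,H,\nu)$, with the following property. If $p\ge p_0$, $s\le p^{1/2-\nu}$ and $\gamma^2\le c\min(1,s\epsilon^2)$, then every selector with budget $D^*-1$ fails with probability at least $2^{-(d-1)H-2}$ under some distribution in $\mathcal P(s,\gamma)$ with $X\sim N(0,I_p)$.*

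Theorems 1 and 3 and Proposition 2 give the two middle rows of Table 1. We have $D^*>d$ exactly when $d\ge2$ and $H\ge3$.

For example, take $d=2$, $H=5$, $p=n$, $s=n^{0.4}$ and $\gamma=n^{-\xi}$. The guarantee in [11] covers $\xi<0.05$. The critical exponent is $0.3$ with two, three or four columns, and $0.4$ with any fixed budget of five or more.

The value of $D^*$ is a dimension count. Suppose $d-1$ directions are known coordinates, and the last direction $w$ is too weak to be detected. It can enter the $h$th block through $a_hw^\top+wa_h^\top$, where $a_h\in\mathbb R^{d-1}$. The identity

$$\sum_h\pi_h(\Sigma-\Sigma_h)=\sum_h\pi_h\mu_h\mu_h^\top \tag{8}$$

restricts $(a_1,\dots,a_H)$ to a space of dimension up to $(d-1)(H-1)+\min(d,H)-1=D^*$. Any fewer than $D^*$ columns miss a nonzero element of this space.

## 6. The computational cost

With $m=s$, Step 1 of Algorithm 1 searches over all supports of size $s$. With $m=p$, the set $\mathcal V_p$ is an ellipsoid and each residual in (5) remains bilinear in $(v,w)$. Each step then needs one singular value decomposition per section. This version runs in polynomial time, does not use $s$, and by Theorem 2 succeeds when

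$$\gamma^2\ge C_0\min\big[\,s\log(ep),\ \{p\log(ep)\}^{1/2},\ \{n\log(ep)\}^{1/2}\,\big]/n. \tag{9}$$

A substantial improvement on (9) would also improve the known algorithms for detecting a sparse principal component.

**Proposition 3** *Suppose a selector with budget $D$ succeeds with probability at least $1-\alpha$ throughout $\mathcal P(s,\gamma)$. Let $p_1\le(p-d)/\lceil2D/\alpha\rceil$ and $r\le s-d+1$. Given $n$ observations from $N(0,I_{p_1}+\theta vv^\top)$, consider testing $\theta=0$ against*

$$3\gamma(dr)^{1/2}\le\theta\le1,\qquad v\text{ a unit vector with at most }r\text{ nonzero entries}.$$

*There is a test with both error probabilities at most $\alpha$ that calls the selector once and otherwise uses $O(np)$ operations and random draws.*

For $r^2\ll\min(n,p_1)$, it is widely conjectured that no polynomial-time test works when $\theta$ is polynomially smaller than $r/n^{1/2}$. See [4] for reductions from the planted clique problem. Take $r$ close to $\min(s,n^{1/2},p^{1/2})$, with $p$ and $n$ polynomially related. Under this conjecture, Proposition 3 shows that no polynomial-time selector improves (9) by a polynomial factor. This is the only conditional statement in the paper.

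## 7. Discussion

We have determined the weakest signal at which a fixed number of columns can be selected, and, for SAVE in the sparse regime, the number of columns that this takes. When $\epsilon\delta_s\ll\gamma^2\ll\delta_s^2$, a sample identifies columns that span the central subspace, but in the worst case it cannot estimate their span. Improvements to the selection step alone therefore cannot move the threshold for estimation below $\delta_s^2$.

Three questions remain. First, our constants grow exponentially with $d$, and the sharp results assume that $H$ is fixed. Second, the critical budget is known only for SAVE with $s\le p^{1/2-\nu}$. Other ensembles satisfy different identities in place of (8) and may have different values. Third, the study is theoretical, and we have not compared pivoting with the lasso-based procedure of [11] in finite samples.

# Appendix A Preliminary results

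## A.1 Lemmas for the upper bounds

Lemma 1 is a form of Theorem 7 in [8], and we include their argument for completeness. Lemma 2 reduces the geometry to $\mathbb R^d$, and Lemma 3 controls the sampling error.

**Lemma 1** *Suppose $F(x,y)$ is the inner product of an $\mathbb R^d$-valued function of $x$ and one of $y$, and $\sup|\widehat F-F|\le\kappa$. Apply $d$ pivoting steps to $\widehat F$. For every $x$, there are coefficients with $\sum_k|c_k|\le2^d$ and*

$$\sup_y\Big|F(x,y)-\sum_kc_kF(x_k,y)\Big|\le C_d\,\kappa.$$

*The same holds with rows and columns exchanged.*

*Proof* Let $\lambda_k=F_{k-1}(x_k,y_k)$. The multipliers $F_{k-1}(x,y_k)/\lambda_k$ and $F_{k-1}(x_k,y)/\lambda_k$ lie in $[-1,1]$. Hence $\sup|F_k|\le2\sup|F_{k-1}|$. By induction, $F_k(x,\cdot)=\widehat F(x,\cdot)-\sum_{i\le k}c_i\widehat F(x_i,\cdot)$ with $1+\sum_i|c_i|\le2^k$. It therefore suffices to show $\sup|F_d|\le C_d\kappa$.

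This is trivial if the residual vanishes. Otherwise, take one more step. The matrix $\{\widehat F(x_i,y_j)\}_{i,j\le d+1}$ equals $L\,\mathrm{diag}(\lambda_k)\,U$, where $L$ and $U$ are unit triangular with entries in $[-1,1]$. Their inverses have norms bounded in terms of $d$. The matrix is within $(d+1)\kappa$ of a singular matrix, so $\min_k|\lambda_k|\le C_d\kappa$. Finally, $\sup|F_d|=|\lambda_{d+1}|\le2^d\min_k|\lambda_k|$. □

Define

$$\Gamma=\beta_0^\top\mathrm M,\qquad \Theta=\beta_0^\top\Sigma,\qquad \Theta^+=\beta_0(\beta_0^\top\Sigma\beta_0)^{-1}.$$

Under (C3), we have $\Lambda=\Theta^\top\Gamma$, $\Theta\Theta^+=I_d$, and $\sigma(\mathrm F)=\min_{\|u\|=1}\|\Gamma_{\mathrm F}^\top u\|_\infty$. The vector $\Theta^+u$ has at most $s$ nonzero entries. Under (C2),

$$|\Theta^+u|_\Sigma\le K^{1/2}\|u\|,\qquad \|\Theta x\|\le K^{1/2}|x|_\Sigma. \tag{10}$$

Conditions (C1) and (C2), with Hölder's inequality, give

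$$|v^\top G_\ell w|\le C|v|_\Sigma|w|_\Sigma,\qquad |v^\top\mu_h|\le C|v|_\Sigma. \tag{11}$$

**Lemma 2** *Assume (C3).*

*(i) Suppose each column of $\Gamma_{\mathrm F}$ is within distance $\eta$ of $\Gamma_{\mathrm F'}a$ for some $a$ with $\|a\|_1\le b$. Then $b\,\sigma(\mathrm F')\ge\sigma(\mathrm F)-\eta$.*

*(ii) For all $u\in\mathbb R^d$, $\|u\|\le s^{1/2}\|\Theta^\top u\|_\infty/\tau_{\min}(\Sigma)$.*

*(iii) Under (C1) and (C2), $G_\ell=\Theta^\top B_\ell\Theta$ for a symmetric $B_\ell$ with $\|B_\ell\|\le C$. The column of $\Gamma$ that corresponds to $G_\ell e_j$ is $B_\ell\Theta e_j$. Also, $\sigma(\mathcal I_{\mathrm M})\le C$.*

*Proof* (i) For every unit $u$, $\|\Gamma_{\mathrm F}^\top u\|_\infty\le b\|\Gamma_{\mathrm F'}^\top u\|_\infty+\eta$.

(ii) With $x=\beta_0u$, we have $\tau_{\min}(\Sigma)\|u\|^2\le x^\top\Sigma x\le\|x\|_1\|\Theta^\top u\|_\infty$ and $\|x\|_1\le s^{1/2}\|u\|$.

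(iii) The columns of $G_\ell$ lie in $\mathcal S(\Theta^\top)$, so $G_\ell=\Theta^\top(\Theta^+)^\top G_\ell$. Symmetry gives the representation with $B_\ell=(\Theta^+)^\top G_\ell\Theta^+$. The remaining claims follow from $\Gamma=(\Theta^+)^\top\Lambda$, (10) and (11). □

**Lemma 3** *Assume (C1) and (C2). There are $c_0\in(0,1)$ and $C$ such that, if $\epsilon_m\le c_0$, each of the following holds with probability at least $1-1/p$ for either half of the sample.*

*(i) For all $\ell$ and all $v,w$ with at most $m$ nonzero entries, the level-$m$ estimators satisfy*

$$|v^\top(\widehat G_\ell-G_\ell)w|\le C\epsilon_m|v|_\Sigma|w|_\Sigma,\qquad |v^\top(\widehat\Sigma-\Sigma)v|\le|v|_\Sigma^2/2.$$

*(ii) Fix $V\in\mathbb R^{p\times d}$. For all $\ell$ and $h$, and all columns $v,w$ of $(I_p,V)$, the level-one estimators satisfy*

$$|v^\top(\widehat G_\ell-G_\ell)w|\le C\epsilon|v|_\Sigma|w|_\Sigma,\qquad |v^\top(\widehat\mu_h-\mu_h)|\le C\epsilon|v|_\Sigma.$$

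*Proof* We use Bernstein's inequality [3, Theorem 2.10] in the following form. If $E|Z|^k\le k!\,C^kb^{k-2}$ for all $k\ge2$, then the mean of at least $\lfloor n/2\rfloor$ independent copies is within $C'\{(x/n)^{1/2}+bx/n\}$ of $EZ$, with probability at least $1-2e^{-x}$.

Fix $|v|_\Sigma=|w|_\Sigma=1$, and let $Z=(v^\top X)(w^\top X)\bar X_j1(Y=h)$, where $\bar X_j$ is the clipped variable. Clipping changes the mean by at most $\epsilon_mE(|v^\top X||w^\top X|X_j^2)\le C\epsilon_m$. By Hölder's inequality and (C1),

$$E|Z|^k\le\epsilon_m^{2-k}E(|v^\top X|^k|w^\top X|^kX_j^2)\le k!\,C^k\epsilon_m^{2-k}.$$

The variables that define the raw moments of order at most two are sub-exponential and obey the same bound. With $x=C''n\epsilon_m^2$, each raw moment is therefore estimated within $C\epsilon_m$, except with probability $2\exp(-C''n\epsilon_m^2)$.

For (i), take a $1/4$-net, in the norm $|\cdot|_\Sigma$, of the unit sphere of each $m$-dimensional coordinate subspace. The number of choices of $(v,w,j,h)$ is at most $pH\binom pm^29^{2m}\le\exp(Cn\epsilon_m^2)$. A union bound with large $C''$ controls all of them. The norm of a bilinear form is at most twice its maximum over two such nets, so the bounds extend to all $m$-sparse $v$ and $w$. For (ii), take $m=1$ and a union bound over the $O(p^3)$ choices.

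For small $c_0$, we obtain $\widehat\pi_h\ge1/(2K)$. On this region, the quantities in the lemma are Lipschitz functions of a bounded number of bounded raw moments. This proves both statements. □

## A.2 Lemmas for the lower bounds

For $N\ge3$, the *$(r,N)$-prior* is defined on $r$ disjoint cells of $N$ coordinates each. It draws $w$ by choosing one coordinate uniformly from each cell and giving it the value $\pm r^{-1/2}$ with a uniform sign, independently across cells.

**Lemma 4** *For independent draws $w,w'$ from this prior, let $T=w^\top w'$. Then*

*(i) $E\exp(\lambda T)\le\exp\{2\lambda^2/(r\log N)\}$ for all real $\lambda$;*

*(ii) $E\exp(\lambda T^2)\le\{1-8\lambda/(r\log N)\}^{-1/2}$ for $0\le\lambda<r\log(N)/8$;*

*(iii) $E\exp(\lambda|T|)\le\exp(re^{\lambda/r}/N)$ for $\lambda\ge0$.*

*Proof* The variable $rT$ is a sum of $r$ independent terms, each equal to $1$ or $-1$ with probability $1/(2N)$ apiece and to zero otherwise. This gives (iii).

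Each term has moment generating function $1+(\cosh x-1)/N$. If $|x|\ge\log(N)/2$, this is at most $e^{|x|}$. Otherwise it is at most $1+x^2/(2N^{1/2})$. In both cases it is at most $\exp(2x^2/\log N)$, which gives (i). For (ii), write $\exp(\lambda T^2)=E_Z\exp\{(2\lambda)^{1/2}ZT\}$ with $Z$ standard normal, and apply (i). □

We next define the models. For standard normal $Z$, let $g(z)$ be the sign of $|z|$ minus the median of $|Z|$, and let $\phi(z)=(\pi/2)^{1/2}\mathrm{sign}(z)$. Both functions have mean zero, $E\{Z\phi(Z)\}=1$, and $g_2\equiv E\{Z^2g(Z)\}>0$.

Identify $\mathbb R^{d-1}$ with the first $d-1$ coordinates. Let $\Phi=\{\phi(X_i)\}_{i<d}$ and $(\omega_1,\dots,\omega_H)=(-1,1,0,\dots,0)$. Choose $\mu_1^0,\dots,\mu_H^0\in\mathbb R^{d-1}$ that sum to zero and span a space of dimension $\min(d,H)-1$. Take these vectors and $b_0>0$ small enough that

$$f_h=(\mu_h^0)^\top\Phi+b_0\,\omega_h\sum_{i<d}g(X_i)$$

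satisfies $|f_h|\le1/2$. When $d=1$, $f_h=0$.

For a unit vector $u$ orthogonal to $\mathbb R^{d-1}$, define $P_u$ by $X\sim N(0,I_p)$ and

$$P(Y=h\mid X)=H^{-1}\{1+f_h+t\,k_h\,\psi(u^\top X)\}. \tag{12}$$

Here $t>0$ is small enough that the last term is bounded by $1/2$. We use two choices of $\psi$ and $k_h$:

- the *even model*, with $\psi=g$ and $k_h=\omega_h$;
- the *odd model*, with $\psi=\phi$ and $k_h=z_h+b_h^\top\Phi$, where $z_h\in\mathbb R$ and $b_h\in\mathbb R^{d-1}$ satisfy $\sum_hz_h=0$ and $\sum_hb_h=0$.

Setting $t=0$ gives a reference distribution $P_0$. Let $\mathcal L_u=dP_u/dP_0$ for one observation. Let $G_h^0=\mu_h^0(\mu_h^0)^\top-b_0\omega_hg_2I_{d-1}$, and note that $G_1^0$ is positive definite.

**Lemma 5** *Both models satisfy (C1) and (C2). If $\mathrm M$ has rank $d$, then $\mathcal S(\mathrm M)=\mathcal S_{Y|X}=\mathrm{span}(\mathbb R^{d-1},u)$.*

*(i) In the even model, $\mathrm M$ has rank $d$ and $\sigma(\mathcal I_{\mathrm M})\ge ct\|u\|_\infty$. Every column that involves no variable in the support of $u$ is orthogonal to $u$. Moreover, $E_0(\mathcal L_u\mathcal L_{u'})\le1+2t^2(u^\top u')^2$.*

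*(ii) In the odd model, with $a_h=z_h\mu_h^0-b_h$,*

$$\Sigma-\Sigma_h=G_h^0+t(a_hu^\top+ua_h^\top)+t^2z_h^2uu^\top. \tag{13}$$

*Moreover, $E_0(\mathcal L_u\mathcal L_{u'})\le1+C't^2|u^\top u'|$, where $C'$ depends on the $z_h$ and $b_h$.*

*Proof* We have $\pi_h=1/H$ and $\Sigma=I_p$, so (C1) and (C2) hold. The component of $X$ orthogonal to $\mathcal S_{Y|X}$ is standard normal and independent of both $Y$ and the other component. Hence $\mathcal S(\mathrm M)\subseteq\mathcal S_{Y|X}\subseteq\mathrm{span}(\mathbb R^{d-1},u)$, with equality if $\mathrm M$ has rank $d$.

The expression in braces in (12) is the density of $X\mid Y=h$ relative to $N(0,I_p)$. In the even model, integration gives $\mu_h=\mu_h^0$ and $\Sigma-\Sigma_1=G_1^0+tg_2uu^\top$. For directional regression, a further $\mu_1^0(\mu_1^0)^\top$ is added. In either case, the columns of this one block give the rank and the bound on $\sigma(\mathcal I_{\mathrm M})$. The reflection $I_p-2uu^\top$ preserves the law of $X\mid Y=h$, changes the sign of $u^\top X$, and fixes every $X_j$ with $u_j=0$. This gives the orthogonality.

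In the odd model, $\mu_h=\mu_h^0+tz_hu$ and

$$E(XX^\top\mid Y=h)=I_p+b_0\omega_hg_2I_{d-1}+t(b_hu^\top+ub_h^\top),$$

which gives (13).

In both models,

$$E_0(\mathcal L_u\mathcal L_{u'})=1+t^2\,E\Big\{\frac1H\sum_h\frac{k_h^2}{1+f_h}\Big\}\,E\{\psi(u^\top X)\psi(u'^\top X)\}.$$

The last factor equals $\sum_{k\ge1}\psi_k^2(u^\top u')^k$, where $\psi_k$ are the coefficients of $\psi$ in the orthonormal Hermite basis. It is at most $(u^\top u')^2$ for the even function $g$, and at most $(\pi/2)|u^\top u'|$ for $\phi$. In the even model, the middle factor is at most $4/H\le2$. □

Finally, we recall the second moment method. Let $\bar P$ be the mixture of $P_u^{\otimes n}$ over a prior, and let $u,u'$ be independent draws from that prior. Then, for every event $\mathcal E$,

$$|\bar P(\mathcal E)-P_0^{\otimes n}(\mathcal E)|\le\chi,\qquad\text{where }\ 1+\chi^2=E_{u,u'}\big[\{E_0(\mathcal L_u\mathcal L_{u'})\}^n\big]. \tag{14}$$

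# Appendix B Proofs of the main results

## B.1 Proof of Theorem 1

Let $L=\lceil4D/\alpha\rceil$. Form $L$ disjoint groups of $p_1=\lfloor(p-d)/L\rfloor$ variables from $\{d+1,\dots,p\}$. The selected columns involve at most $2D$ variables. Hence there is a group for which the event

$$\mathcal E=\{\text{some selected column involves a variable of the group}\}$$

has probability at most $\alpha/2$ under $P_0^{\otimes n}$. Fix this group.

Let $r=\min(s-d,\lfloor p_1/6\rfloor)$ and $N=\lfloor p_1/(2r)\rfloor$. For large $p$, we have $r\ge s/C'$ and $N\ge\max\{3,p/(C's)\}$, where $C'$ depends on $d$ and $L$. Consequently,

$$r\log N\ge c'\,s\log(ep/s)=c'n\epsilon_s^2. \tag{15}$$

Draw $w$ from the $(r,N)$-prior on at most half of the group. Independently, draw $j$ uniformly from the rest of the group. For a small constant $c_1$, use the even model with

$$u=\rho e_j+(1-\rho^2)^{1/2}w,\qquad \rho^2=\epsilon/\delta_s,\qquad t=c_1\delta_s.$$

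There are at most $d+r\le s$ active variables. By Lemma 5(i), $\sigma(\mathcal I_{\mathrm M})\ge cc_1(\epsilon\delta_s)^{1/2}$. Thus $P_u\in\mathcal P(s,\gamma)$ if the constant in the theorem is small enough. By the same lemma, the selector can succeed only on $\mathcal E$.

For two independent draws, $(u^\top u')^2\le2\rho^41(j=j')+2(w^\top w')^2$. Lemmas 4(ii) and 5(i), with (15), give

$$
\begin{aligned}
1+\chi^2&\le\{1+(2/p_1)\exp(4nt^2\rho^4)\}\;E\exp\{4nt^2(w^\top w')^2\}\\
&\le\{1+2(ep)^{4c_1^2}/p_1\}\,(1-32c_1^2/c')^{-1/2}.
\end{aligned}
$$

For small $c_1$ and large $p$, we get $\chi\le\alpha/2$. By (14), $\bar P(\mathcal E)\le\alpha$. Hence $P_u^{\otimes n}(\mathcal E)\le\alpha$ for some $u$. □

## B.2 Proof of Proposition 1

Take $r$, $N$ and $w$ as in Section B.1, with $L=1$. Use the even model with $u=(e_d+w)/2^{1/2}$ and $t=c_1\delta_s$. The nonzero rows of $\beta_0$ have the stated size, and Lemma 5(i) gives $\sigma(\mathcal I_{\mathrm M})\ge cc_1\delta_s$.

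Let $\mathcal E_w$ be the event in the proposition, and fix a value of $(\widehat\Pi,\widehat A)$. The prior probability that $A=\widehat A$ is at most $N^{-r}$. If $\widehat\Pi$ is within $1/4$ of the projections for both $w$ and $w'$, then $\|uu^\top-u'u'^\top\|\le1/2$. This forces $w^\top w'\ge3^{1/2}-1>1/2$. By Lemma 4(i) and Chernoff's bound, the last event has probability at most $N^{-r/32}$. The prior probability of $\mathcal E_w$ is therefore at most $N^{-r}+N^{-r/64}\le2N^{-r/64}$.

The Cauchy–Schwarz inequality and Lemma 5(i) now give

$$E_wP_u^{\otimes n}(\mathcal E_w)\le\{(1+2t^2)^n\,E_wP_0^{\otimes n}(\mathcal E_w)\}^{1/2}\le2^{1/2}\exp\{nt^2-r\log(N)/128\}.$$

By (15), this is at most $Cp^{-c}$ when $c_1$ is small. □

## B.3 Proof of Proposition 2

Apply Lemma 1 to the columns of $\widehat\Lambda$. For each column $i$, there is $a$ with $\|a\|_1\le2^d$ and

$$\|\Theta^\top(\Gamma_i-\Gamma_{\mathrm R}a)\|_\infty\le C_d\|\widehat\Lambda-\Lambda\|_\infty.$$

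Lemma 2(ii) bounds $\|\Gamma_i-\Gamma_{\mathrm R}a\|$, and Lemma 2(i) gives the result. □

## B.4 Proof of Theorem 2

By (6) and Lemma 2(iii), $C_0\epsilon^2\le\gamma^2\le C$. Thus $\epsilon\le c_0$ when $C_0$ is large. We apply Lemma 3(i) to the first half of the sample if $\epsilon_m\le c_0$, and Lemma 3(ii) to the second half conditionally on $V$. Both conclusions hold with probability at least $1-2/p$, and the rest of the proof is deterministic.

*Step 1: the role of $V$.* Every column $v$ of $V$ has $|v|_\Sigma\le2^{1/2}$, so $\|\Theta V\|\le C$ by (10). We claim that, for each $u\in\mathbb R^d$, there is $a\in\mathbb R^d$ with

$$\|a\|\le C\|u\|,\qquad \max_\ell\|B_\ell(u-\Theta Va)\|\le C\delta_m\|u\|. \tag{16}$$

If $\epsilon_m>c_0$, take $a=0$ and use $\|B_\ell\|\le C$.

Otherwise, $\widehat F$ is within $C\epsilon_m$ of $(\Theta v)^\top B_\ell\Theta w$ for $v,w\in\mathcal V_m$. By (10), (C2) and Lemma 3(i), there is $c>0$ such that $c\Theta^+u\in\mathcal V_m$ for every unit $u$. Apply Lemma 1 to the row $c\Theta^+u$, and evaluate it at the columns $(\ell,c\Theta^+u')$ for all unit $u'$. This gives (16).

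For a unit $u$ and any $x\in\mathbb R^p$, the symmetry of $B_\ell$ gives

$$u^\top B_\ell\Theta x=a^\top V^\top G_\ell x+\{B_\ell(u-\Theta Va)\}^\top\Theta x.$$

Hence

$$\|B_\ell\Theta x\|\le C\|V^\top G_\ell x\|+C\delta_m\|\Theta x\|. \tag{17}$$

*Step 2: relations among rows.* The population version $\Xi$ of $\widehat\Xi$ has rank $d$, and $\|\widehat\Xi-\Xi\|_\infty\le C\epsilon$. By Lemma 1, for each $j$ there is

$$\Delta_j=e_j-\sum_{i\in J}c_{ji}e_i,\qquad \sum_i|c_{ji}|\le2^d,\qquad \|\Xi^\top\Delta_j\|_\infty\le C\epsilon.$$

This has three consequences:

- $\gamma\|\Theta\Delta_j\|\le\|\Gamma^\top\Theta\Delta_j\|_\infty=\|\Lambda^\top\Delta_j\|_\infty\le C\epsilon$;
- $\|V^\top G_\ell\Delta_j\|\le C\epsilon$;
- $\|\Theta^\top B_\ell\Theta\Delta_j\|_\infty=\|G_\ell^\top\Delta_j\|_\infty\le C\epsilon$.

Insert the first two into (17), and the third into Lemma 2(ii). We obtain

$$\eta\equiv\max_{\ell,j}\|B_\ell\Theta\Delta_j\|\le C\min\big(\epsilon+\epsilon\delta_m/\gamma,\ s^{1/2}\epsilon\big)\le CC_0^{-1/2}\gamma,$$

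where the last inequality uses (6) and $\epsilon\le\delta_m$.

*Step 3: relations among columns.* The column $B_\ell\Theta e_j$ of $\Gamma$ is within $\eta$ of $\sum_{i\in J}c_{ji}B_\ell\Theta e_i$. For a second-order block, the columns in this sum belong to $\mathrm R$. A third-order column is symmetric in its two variables, so we can apply this replacement to each variable in turn. The first-order columns belong to $\mathrm R$ already.

Every column of $\Gamma$ is thus within $(1+2^d)\eta$ of some $\Gamma_{\mathrm R}a$ with $\|a\|_1\le4^d$. For large $C_0$, Lemma 2(i) gives $4^d\sigma(\mathrm R)\ge\sigma(\mathcal I_{\mathrm M})/2$. □

## B.5 Proof of Theorem 3

The sections are now $G_h=\Sigma-\Sigma_h$, and the columns are labelled by pairs $(j,h)$.

*Proof of (i)* Write $\delta=\delta_s$ and suppose $\gamma^2\ge C_2\epsilon\delta$. The constant $C_2$ is chosen last, so that $\epsilon+\epsilon\delta/\gamma$ is a sufficiently small multiple of $\gamma$.

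Run Algorithm 1 with $m=s$, and work on the event in Section B.4. Enlarge $J$ to $d$ elements if needed, and let $\mathrm F=J\times\{1,\dots,H\}$. Then $\tau_d(\Gamma_{\mathrm F})\ge\sigma(\mathrm F)\ge c\gamma$. Let $E_J=(e_j)_{j\in J}$ and

$$Q=(E_J,V)^\top\Lambda_{\mathrm F}=\{\Theta(E_J,V)\}^\top\Gamma_{\mathrm F}.$$

The second half of the sample gives $\widehat Q$ with $\|\widehat Q-Q\|\le C\epsilon$. For a large constant $C_1$, the selector distinguishes two cases.

*Case 1: $\tau_d(\widehat Q)>C_1\epsilon$.* Return the $d$ pivot columns $\mathrm R$ of $\widehat Q$; note that $d\le D^*$. By Lemma 1, $Q=Q_{\mathrm R}W+E$ with $\|W\|\le C$ and $\|E\|\le C\epsilon$. For large $C_1$, this implies $\tau_d(Q_{\mathrm R})\ge\epsilon$.

Since $Q$ has rank $d$, the columns of $E$ lie in $\mathcal S(Q_{\mathrm R})$. Hence $E=Q_{\mathrm R}W'$ with $\|W'\|\le C$. The factor $\{\Theta(E_J,V)\}^\top$ is injective, so $\Gamma_{\mathrm F}=\Gamma_{\mathrm R}(W+W')$. Lemma 2(i) gives $\sigma(\mathrm R)\ge c\gamma$.

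*Case 2: $\tau_d(\widehat Q)\le C_1\epsilon$.* We first remove one variable from $J$. For unit $x\in\mathbb R^p$ supported on $J$ and $b\in\mathbb R^d$ with $\|b\|\le1$, let

$$\Psi(x,b)=(\delta/\gamma)\|\Lambda_{\mathrm F}^\top(x+Vb)\|+\delta\|b\|+\max_h\|V^\top G_hx\|.$$

Since $\|\Theta x\|\le(C/\gamma)\|\Lambda_{\mathrm F}^\top(x+Vb)\|+C\|b\|$, inequality (17) gives

$$\max_h\|B_h\Theta x\|\le C\Psi(x,b). \tag{18}$$

We claim that $\min\Psi\le C\epsilon\delta/\gamma$. If $\Theta E_J$ is singular, take $x$ with $\Theta x=0$ and $b=0$.

Otherwise, use $\tau_d(Q)\le C\epsilon$. The $d$-dimensional row space of $\Gamma_{\mathrm F}$ then contains a unit vector $z=\Gamma_{\mathrm F}^\top u$ with $\|Qz\|\le C\epsilon$. Here $\|u\|\le C/\gamma$. Take $a$ from (16), and let $x_0$ be supported on $J$ and solve $\Theta(x_0+Va)=u$. Then $\Lambda_{\mathrm F}^\top(x_0+Va)=z$, so

$$1=(x_0+Va)^\top\Lambda_{\mathrm F}z\le(\|x_0\|+\|a\|)\|Qz\|\le C\epsilon\|x_0\|+C\epsilon/\gamma.$$

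Thus $\|x_0\|\ge c/\epsilon$. The pair $(x,b)=(x_0,a)/\|x_0\|$ satisfies

$$\|\Lambda_{\mathrm F}^\top(x+Vb)\|\le C\epsilon,\qquad \|b\|\le C\epsilon/\gamma\le1,\qquad \|B_h\Theta x\|\le C\epsilon\delta/\gamma.$$

Because $V^\top G_hx=(\Theta V)^\top B_h\Theta x$, the claim follows.

The function $\Psi$ depends on the distribution only through $Q$. Substituting $\widehat Q$ changes it by at most $C(\epsilon+\epsilon\delta/\gamma)$. Let $(\widehat x,\widehat b)$ minimize the estimated function. By (18) and the claim,

$$\max_h\|B_h\Theta\widehat x\|\le C(\epsilon+\epsilon\delta/\gamma).$$

Remove from $J$ an index $i$ that maximizes $|\widehat x_i|$, leaving $J'$. Since $|\widehat x_i|\ge d^{-1/2}$, each $B_h\Theta e_i$ is within $C(\epsilon+\epsilon\delta/\gamma)$ of $-\sum_{j\in J'}(\widehat x_j/\widehat x_i)B_h\Theta e_j$. If $d=1$, this contradicts $\sigma(\mathrm F)\ge c\gamma$, so Case 2 does not occur on our event. If $d\ge2$, Lemma 2(i) gives $\sigma(J'\times\{1,\dots,H\})\ge c\gamma$.

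It remains to thin the last slice. The matrix $(e_j^\top\mu_h)_{j\in J',\,h\le H}$ has rank at most $H-1$, because $\sum_h\pi_h\mu_h=0$. Apply $H-1$ pivoting steps to its estimator. The pivot rows form a set $J''\subseteq J'$ with at most $\min(d,H)-1$ elements.

By Lemmas 1 and 3(ii), each $j\in J'$ has a vector $\Delta=e_j-\sum_{i\in J''}c_ie_i$ with bounded coefficients and $\max_h|\mu_h^\top\Delta|\le C\epsilon$. Multiply (8) by $(\Theta^+)^\top$ on the left and by $\Delta$ on the right. This gives

$$B_H\Theta e_j=\sum_{i\in J''}c_iB_H\Theta e_i-\sum_{h<H}\frac{\pi_h}{\pi_H}B_h\Theta\Delta+\sum_h\frac{\pi_h}{\pi_H}(\mu_h^\top\Delta)(\Theta^+)^\top\mu_h.$$

The last sum has norm at most $C\epsilon$, by (10) and (11). The first two sums are bounded combinations of the columns in

$$\mathrm R=(J'\times\{1,\dots,H-1\})\cup(J''\times\{H\}).$$

Return this set. It has at most $(d-1)(H-1)+\min(d,H)-1=D^*$ elements, and Lemma 2(i) gives $\sigma(\mathrm R)\ge c\gamma$.

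*Proof of (ii)* Form $L=2D^*$ groups of size $p_1$ as in Section B.1. Under $P_0^{\otimes n}$, some group is avoided by all the selected columns with probability at least $1/2$. Fix this group, and let $\mathcal I_0=\{1,\dots,d-1\}\times\{1,\dots,H\}$. There is then a set $\mathrm R_0\subseteq\mathcal I_0$ with fewer than $D^*$ elements such that

$$\mathcal E=\{\mathrm R\text{ avoids the group, and }\mathrm R\cap\mathcal I_0=\mathrm R_0\}$$

has probability at least $2^{-(d-1)H-1}$ under $P_0^{\otimes n}$.

The matrix $\Gamma^0=(G_1^0,\dots,G_H^0)$ has rank $d-1$, and its columns are indexed by $\mathcal I_0$. Consider the space of row vectors

$$\mathcal A=\Big\{a=(a_1^\top,\dots,a_H^\top):a_h\in\mathbb R^{d-1},\ \sum_ha_h\in\mathrm{span}(\mu_1^0,\dots,\mu_H^0)\Big\},$$

which has dimension $D^*$. We claim that some $a\in\mathcal A$ satisfies

$$\mathrm{rank}\begin{pmatrix}\Gamma^0\\ a\end{pmatrix}=d,\qquad \mathrm{rank}\begin{pmatrix}\Gamma^0_{\mathrm R_0}\\ a_{\mathrm R_0}\end{pmatrix}<d. \tag{19}$$

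If $\Gamma^0_{\mathrm R_0}$ has rank below $d-1$, take any $a\in\mathcal A$ outside the row space of $\Gamma^0$. This is possible because $D^*\ge d$. Otherwise, take a nonzero $a\in\mathcal A$ that vanishes on $\mathrm R_0$, which exists because $\mathrm R_0$ has fewer than $D^*$ elements. This $a$ is not of the form $x^\top\Gamma^0$, since $x^\top\Gamma^0_{\mathrm R_0}=0$ would force $x=0$. The claim follows.

Write $\sum_ha_h=\sum_hz_h\mu_h^0$. As the $\mu_h^0$ sum to zero, we may take $\sum_hz_h=0$. Let $b_h=z_h\mu_h^0-a_h$, so that $\sum_hb_h=0$. There are finitely many sets $\mathrm R_0$, so the constants attached to these choices depend only on $d$ and $H$.

Use the odd model with these parameters and $t=c_1\min(1,s^{1/2}\epsilon)$. Draw $u$ from the $(r,N)$-prior on the fixed group, where $r=s-d+1$ and $N=\lfloor p_1/r\rfloor$.

By (13), the columns in $\mathcal I_0$ have coordinates $\binom{\Gamma^0}{ta}$ in the basis $(e_1,\dots,e_{d-1},u)$. The first part of (19) gives $\sigma(\mathcal I_{\mathrm M})\ge ct$. Hence $P_u\in\mathcal P(s,\gamma)$ if the constant in the theorem is small enough. Columns outside $\mathcal I_0$ that avoid the group are zero. By the second part of (19), the selector fails on $\mathcal E$.

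Since $s/r\le d$, we can choose $c_1$ so that $C'nt^2/r\le\nu\log p$. Lemmas 4(iii) and 5(ii) then give

$$1+\chi^2\le\exp(rp^\nu/N)\le\exp(Cs^2p^{\nu-1})\le\exp(Cp^{-\nu}).$$

By (14), $\bar P(\mathcal E)\ge2^{-(d-1)H-2}$ for large $p$. The same bound therefore holds for some $u$. □

## B.6 Proof of Proposition 3

Form $L=\lceil2D/\alpha\rceil$ disjoint groups of $p_1$ variables from $\{d+1,\dots,p\}$, and pick one group uniformly. For each observation $Z_i$, draw $Y_i$ uniformly from $\{1,\dots,H\}$ and draw an independent standard normal predictor in $\mathbb R^p$. If $Y_i=1$, multiply its first $d-1$ coordinates by $2^{1/2}$ and replace its coordinates in the chosen group by $Z_i$. Run the selector on these data. Reject $\theta=0$ if a selected column involves a variable of the chosen group.

If $\theta=0$, the data are independent of the chosen group. The rejection probability is then at most $2D/L\le\alpha$.

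Under the alternative, embed $v$ in the chosen group and let $B=\sum_{i<d}e_ie_i^\top+\theta vv^\top$. The first slice has law $N(0,I_p+B)$, and the other slices have law $N(0,I_p)$. Thus $\Sigma=I_p+B/H$, and (C1) and (C2) hold.

The law of $Y\mid X$ is a one-to-one function of $X^\top\{I_p-(I_p+B)^{-1}\}X$, so $\mathcal S_{Y|X}=\mathcal S(B)$. The first- and third-order blocks vanish. The second-order blocks of $\mathrm M$ are multiples of $\Sigma^{-1}B$. The one for $h=1$ is

$$-c_3\sum_{i<d}e_ie_i^\top-c_4\,\theta vv^\top,\qquad c_3,c_4\ge1/3.$$

Since $\|v\|_\infty\ge r^{-1/2}$, we get $\sigma(\mathcal I_{\mathrm M})\ge\theta/\{3(dr)^{1/2}\}\ge\gamma$. The distribution therefore belongs to $\mathcal P(s,\gamma)$. A successful selection must involve a variable in the support of $v$, so the test rejects with probability at least $1-\alpha$. □
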